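# Unbiased Stochastic Gradients for Convex Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for a spectral function of a $d\times d$ matrix normally pay for an eigendecomposition at every step. Han, Avron and Shin replaced it by a few matrix-vector products, without introducing bias, when the function is an analytic spectral-sum $\operatorname{tr} f(A)$. We remove both the sum structure and the analyticity. For every convex spectral function that is Lipschitz and $\beta$-smooth in the operator norm, we construct an exactly unbiased rank-one estimator of the gradient. It has bounded second moment and uses $O(\beta\log^{7/2}d)$ products in expectation. The factor $\beta$ is necessary, and without convexity $\Omega(d)$ products can be necessary. The construction rests on a second result: $\Theta(\varepsilon^{-1}\log d)$ products are necessary and sufficient to approximate all Lipschitz convex spectral functions simultaneously to accuracy $\varepsilon$. As a consequence, every such function, smooth or not, can be approximately minimized over an affine family of matrices with a number of products that is polylogarithmic in $d$.

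## 1 Introduction

Many tasks in learning and in eigenvalue optimization can be written as

$$
\min_{\theta\in\mathcal C}\;F(A(\theta))+g(\theta), \tag{1}
$$

where $A(\theta)$ is a symmetric $d\times d$ matrix and $F$ depends only on its eigenvalues. For large $d$ one can afford matrix-vector products (*matvecs*) with $A(\theta)$, but not the eigendecomposition that $\nabla F$ calls for.

Han, Avron and Shin [12] raised the problem of computing unbiased stochastic gradients of spectral functions. They solved it for spectral-sums $\operatorname{tr}f(A)$ with $f$ analytic, by truncating a Chebyshev series at a random degree. Their method uses the fact that the gradient of a sum is a known function of the matrix, namely $f'(A)$. This fails for a general spectral function. Already for the sum of the $k$ largest eigenvalues, the weight of an eigenvector depends on its rank, and hence on the entire unknown spectrum.

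Outside spectral-sums, the known methods treat particular functions. The largest eigenvalue has cheap rank-one gradient surrogates [4]. Methods for the top $k$ eigenvalues have costs that grow at least linearly in $k$ [7, 10, 16]. Spectral histograms give values of Ky Fan norms at a cost polynomial in $1/\varepsilon$ [19]. Spectral density estimation reaches Wasserstein error $\varepsilon$ with $\widetilde O(1/\varepsilon)$ matvecs [3, 17], but this allows $\varepsilon d$ eigenvalues to be misplaced and so does not control even the largest one.

**Contribution.** We solve the problem of [12] for all smooth convex spectral functions. Our estimator is exactly unbiased and has rank one, and its cost is optimal up to logarithmic factors (Theorems 5 and 7). It accesses $F$ only through the gradient of the underlying function on $\mathbb R^d$. For nonsmooth $F$ we obtain stochastic $\varepsilon$-subgradients from $O(\varepsilon^{-1}\log^2d)$ expected matvecs (Theorem 6). Convexity cannot be dropped: we exhibit a smooth, analytic spectral function whose gradient requires $\Omega(d)$ matvecs.

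The main ingredient is a sketch of the spectrum that is accurate for all Lipschitz convex spectral functions at once. It uses $O(\varepsilon^{-1}\log d)$ matvecs (Theorem 3), and we prove a matching lower bound against adaptive algorithms. This bound exceeds both the $\Omega(1/\varepsilon)$ bound for spectral densities [17, 18] and the $\Omega(\varepsilon^{-1/2}\log d)$ bound for top eigenvectors [22]. The exponent of $\varepsilon$ matters here: with any larger exponent, our bias removal would cost a power of $d$.

Several of our tools are borrowed. Random truncation comes from [12, 21], multilevel trace estimation from [11], deflation before spectrum estimation from [2], and the sharing of one Krylov space among many traces from [5]. Our first two lower bounds follow the moment-matching approach of [8, 9, 18].

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm and $|\cdot|$ for the Euclidean norm. The input $A$ is real symmetric with $\|A\|\le1$. Its eigenvalues $\lambda=\lambda(A)$ are *sorted*, meaning nonincreasing. Arithmetic is exact, and $c,C>0$ denote absolute constants. Since $d$ matvecs reveal $A$, we may assume that $d$ is large and that the budget of each algorithm is below $d$.

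### 2.1 Convex spectral functions

Let $\mathcal F$ be the class of functions $F(A)=\varphi(\lambda(A))$ where $\varphi:\mathbb R^d\to\mathbb R$ is convex, invariant under permutations, and $1$-Lipschitz in $\|\cdot\|_\infty$. The last condition is a normalization. A symmetric convex function with oscillation at most $1$ on $[-2,2]^d$ is $1$-Lipschitz on $[-1,1]^d$, and it extends from that cube to such a $\varphi$.

We call $F$ *$\beta$-smooth* if

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|_1\le\beta\|x-y\|_\infty\quad\text{for all }x,y.$$

For differentiable $\varphi$ and $A=U\operatorname{diag}(\lambda)U^\top$, we have $\nabla F(A)=U\operatorname{diag}(\nabla\varphi(\lambda))U^\top$ [14].

Let $K_k(x)$ be the mean of the $k$ largest entries of $x$, and let $K_k(A)=K_k(\lambda(A))$. These *Ky Fan averages* satisfy

$$
K_k(A)=\min_t\Big\{t+\tfrac1k\operatorname{tr}(A-tI)_+\Big\}, \tag{2}
$$

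and the minimum is attained at $t=\lambda_k$. Define

$$\operatorname{dist}(x,y)=\max_{k,\pm}|K_k(\pm x)-K_k(\pm y)|.$$

The following is a quantitative form of classical majorization.

**Lemma 1.** *Let $F\in\mathcal F$, let $x,y$ be sorted, and put $e=\operatorname{dist}(x,y)$. There is a sorted $w\in\partial\varphi(y)$, and for any such $w$:*

*(a) $|\varphi(x)-\varphi(y)|\le e$;*

*(b) $\varphi(z)\ge\varphi(x)+\langle w,z-x\rangle-2e$ for all $z$;*

*(c) $\|w-\nabla\varphi(x)\|_1^2\le4\beta e$ if $F$ is $\beta$-smooth.*

### 2.2 Polynomial approximation of steps

**Lemma 2.** *There is a nondecreasing function $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following property. For $0<h\le1$, $t\in\mathbb R$ and $a\ge h$, the functions $\Theta((y-t)/h)$ and $\Theta((a-|y|)/h)$ are within $d^{-30}$, on $[-2,2]$, of polynomials of degree $O(h^{-1}\log d)$. The second polynomial can be taken even.*

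We describe algorithms in terms of $\Theta$. They are run with these polynomials, and the proofs account for the difference. All proofs are in the appendix.

## 3 Stochastic gradients of convex spectral functions

### 3.1 A sketch for all convex spectral functions

**Theorem 3.** *For $0<\varepsilon\le1$, there is an algorithm that uses $O(\varepsilon^{-1}\log d)$ matvecs and returns a sorted $\widehat\lambda\in[-1,1]^d$ with*

$$
\mathbf E\sup_{F\in\mathcal F}|\varphi(\widehat\lambda)-F(A)|=\mathbf E\operatorname{dist}(\widehat\lambda,\lambda)\le\varepsilon .
$$

*For a single $k\le1/\varepsilon$, $O(\sqrt{k/\varepsilon}\,\log d)$ matvecs give $K_k(A)$ within $\varepsilon$ with probability at least $0.9$.*

For comparison, block Krylov iteration uses $O(k\varepsilon^{-1/2}\log d)$ matvecs for the top $k$ eigenvalues [16].

The algorithm splits the hinge $(x-t)_+$ in (2) into pieces of geometrically decreasing height. Tall pieces have low degree and receive many probes, while short pieces have high degree and receive few. Every piece vanishes below $t$, so the eigenvalues below $t$ contribute no noise, however many there are. For small $k$ we first deflate the outliers. This places $t$ near the edge of the remaining spectrum, where polynomials have finer resolution.

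### 3.2 From ranks to matrix functions

By Lemma 1, a subgradient of $\varphi$ at $\widehat\lambda$ tells us what weight each rank should receive. We now turn weights indexed by rank into a function of $A$.

Fix a resolution $h$. For $0\le j\le\lceil2/h\rceil+1$, put

$$
\Theta_j(x)=\Theta\Big(\frac{x-1}{h}+j\Big),\qquad P_j=3\Theta_j^2-2\Theta_j^3 .
$$

For $j\ge1$ let $Q_j=P_j-P_{j-1}$, $a_j=\Theta_j-\Theta_{j-1}$ and $\bar a_j=a_j(3-2a_j)$. The $Q_j$ are nonnegative and sum to $1$ on $[-1,1]$. At each point either $\Theta_{j-1}=0$ or $\Theta_j=1$, which gives

$$
Q_j=a_j\bar a_j,\qquad 0\le\bar a_j\le3a_j,\qquad a_j^2\le Q_j. \tag{3}
$$

Let $n_j=\operatorname{tr}P_j(A)$. The intervals $I_j=(n_{j-1},n_j]$ partition $(0,d]$, and $|I_j|=\operatorname{tr}Q_j(A)$. Given $w\in\mathbb R^d$, let $\gamma_j$ be the mean of $x\mapsto w_{\lceil x\rceil}$ over $I_j$, or $0$ if $I_j$ is empty.

**Lemma 4.** *Let $w$ be sorted with $\|w\|_1\le1$, and let $1/d\le h\le1$ and $1/(4d)\le\delta\le1/2$.*

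*(a) The matrix*

$$D_{ik}=\sum_{j:\,|I_j|>0}Q_j(\lambda_i)\frac{|I_j\cap(k-1,k]|}{|I_j|}$$

*is doubly stochastic and satisfies $(Dw)_i=\sum_j\gamma_jQ_j(\lambda_i)$. Moreover, $D_{ik}=0$ unless $|\lambda_i-\lambda_k|\le2h$.*

*(b) With $O\big(h^{-1}(\delta^{-1}\log^{3/2}d+\log^2d)\big)$ matvecs one can compute $\widehat\gamma_j\in[-1,1]$ such that*

$$\mathbf E\Big(\sum_j|I_j|\,|\widehat\gamma_j-\gamma_j|\Big)^2\le C\delta^2 .$$

### 3.3 Main result: exactly unbiased gradients

Let $F\in\mathcal F$ be $\beta$-smooth with $\beta\ge1$. Put $\delta_\ell=2^{-\ell-1}/\sqrt{\log d}$, and let $\ell^*$ be the least nonnegative integer with $4^{\ell^*}\beta\log^{5/2}d\ge d$.

*Level* $\ell<\ell^*$ computes a sketch $\widehat\lambda$ of accuracy $\delta_\ell^2/\beta$. It then applies Lemma 4(b) with $w=\nabla\varphi(\widehat\lambda)$, $h=\delta_\ell/\beta$ and $\delta=\delta_\ell$. We mark the resulting coefficients and functions with a superscript $\ell$. For an independent standard Gaussian vector $v$, define

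$$
\begin{aligned}
X_0&=\sum_j\widehat\gamma^0_j\,\big(a^0_j(A)v\big)\big(\bar a^0_j(A)v\big)^\top,\\
X_\ell&=\sum_{j,j'}\big(\widehat\gamma^\ell_j-\widehat\gamma^{\ell-1}_{j'}\big)\big((a^\ell_ja^{\ell-1}_{j'})(A)v\big)\big((\bar a^\ell_j\bar a^{\ell-1}_{j'})(A)v\big)^\top\qquad(0<\ell<\ell^*),\\
X_{\ell^*}&=\nabla F(A)-\sum_{\ell<\ell^*}\mathbf E_vX_\ell .
\end{aligned}
$$

The second sum runs over pairs whose supports overlap. To form $X_{\ell^*}$, we read all of $A$, simulate the lower levels without further matvecs, and expand the result by its SVD.

**Algorithm 1: Unbiased spectral gradient**

1. Draw $J\in\{1,\dots,\ell^*\}$ with probabilities $q_\ell\propto4^{-\ell}$.
2. Running only the levels needed, form $X_0+X_J/q_J$ as a sum $\sum_iy_iz_i^\top$.
3. Choose $i$ with probability $\pi_i\propto|y_i||z_i|$ and return $(y,z)=(y_i/\pi_i,\,z_i)$. Return zero vectors if all terms vanish.

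If $\ell^*=0$, we read $A$ and apply step 3 to the SVD of $\nabla F(A)$.

**Theorem 5.** *For every $\beta$-smooth $F\in\mathcal F$ with $\beta\ge1$, Algorithm 1 uses $O(\beta\log^{7/2}d)$ matvecs in expectation, and*

$$
\mathbf E[yz^\top]=\nabla F(A),\qquad \mathbf E\big[|y|^2|z|^2\big]\le C .
$$

A variant needs no smoothness, and it calls for only one subgradient of $\varphi$.

**Theorem 6.** *For every $F\in\mathcal F$ and $0<\varepsilon\le1$, an expected $O(\varepsilon^{-1}\log^2d)$ matvecs suffice to generate $y,z$ with $\mathbf E[|y|^2|z|^2]\le C$ and*

$$
F(Y)\ge F(A)+\mathbf E\big[y^\top(Y-A)z\big]-\varepsilon\qquad\text{for all symmetric }Y\text{ with }\|Y\|\le1 .
$$

### 3.4 Lower bounds

Call a randomized algorithm an *$(m,V)$-estimator* for $F$ if, on every input $A$, it uses at most $m$ matvecs in expectation and returns $X$ with $\mathbf EX=\nabla F(A)$ and $\mathbf E\|X\|_*^2\le V$.

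**Theorem 7.** *The following hold for all large $d$ and all adaptive randomized algorithms.*

*(a) Let $k=\lceil d^{3/4}\rceil$ and $d^{-1/50}\le\varepsilon\le1/10$. Estimating $K_k(A)$ within $\varepsilon$, with probability $2/3$ on every input, requires $c\,\varepsilon^{-1}\log d$ matvecs.*

*(b) For $C\le\beta\le d^{1/50}$, there is a $\beta$-smooth $F\in\mathcal F$ for which every $(m,V)$-estimator has $mV\ge c\beta$.*

*(c) The nonconvex spectral function*

$$F(A)=\frac{\det\tanh(A\log d)}{2\log d}$$

*is $1$-Lipschitz and $(6\log d)$-smooth. Every $(m,V)$-estimator for it has $mV\ge cd$.*

## 4 Stochastic gradient descent

Let $\mathcal C$ be closed and convex, and let $H$ be the objective in (1), with minimizer $\theta^*$. We assume on $\mathcal C$ that

- $\|A(\theta)\|\le1$;
- $A$ is differentiable, and its derivative in each unit direction has operator norm at most $L_A$;
- $g$ has (sub)gradients of norm at most $L_g$.

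**Algorithm 2: SGD for (1).** For $t=1,\dots,T$:

1. Generate $(y,z)$ at $A(\theta^{(t)})$ by Theorem 5 or Theorem 6.
2. With $y,z$ held fixed, compute $\psi^{(t)}=\nabla_\theta\,y^\top A(\theta)z$ at $\theta^{(t)}$.
3. Set $\theta^{(t+1)}=\Pi_{\mathcal C}\big(\theta^{(t)}-\eta_t(\psi^{(t)}+\nabla g(\theta^{(t)}))\big)$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$.

Each iteration differentiates a single bilinear form.

**Theorem 8.** *Let $F\in\mathcal F$ and $G=C(L_A+L_g)$.*

*(a) Suppose that $A$ is affine, $g$ is convex and $\mathcal C$ has diameter $R$. Use Theorem 6 and $\eta_t=R/(G\sqrt T)$. Then the average iterate $\bar\theta$ satisfies*

$$\mathbf EH(\bar\theta)-H(\theta^*)\le\varepsilon+GR/\sqrt T.$$

*(b) Suppose that $F$ is $\beta$-smooth and $H$ is differentiable and $\alpha$-strongly convex. Use Theorem 5 and $\eta_t=1/(\alpha t)$. Then*

$$\mathbf E|\theta^{(T+1)}-\theta^*|^2\le G^2/(\alpha^2T).$$

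When $GR=O(1)$, part (a) solves (1) to accuracy $O(\varepsilon)$ with $O(\varepsilon^{-3}\log^2d)$ expected matvecs, for every $F\in\mathcal F$. Neither bound depends on the number of parameters.

## 5 Applications

**Eigenvalue sums and matrix norms.** Minimizing the sum of the $k$ largest eigenvalues is a standard problem [20]. Theorem 8(a) applies to $K_k$ at a cost that does not depend on $k$. It also applies to every unitarily invariant norm of a rectangular matrix $X$, scaled so that a matrix with all singular values $1$ has norm $1$. To see this, apply the gauge function of the norm to the positive parts of the leading eigenvalues of $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The error is additive, on the scale of the bound on $\|X\|$.

**Density matrices with a fixed particle number.** For $0<k<d$, consider

$$
F(A)=\min_t\Big\{t+\frac1{k\beta}\operatorname{tr}\log\big(I+e^{\beta(A-tI)}\big)\Big\}.
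$$

Here $k\nabla F(A)$ is the Fermi–Dirac density matrix of trace $k$. The conjugate of $\varphi$ is supported on the simplex, where its Hessian is at least $\beta^{-1}\operatorname{diag}(1/w_i)$. It is therefore $\beta^{-1}$-strongly convex in $\ell_1$, so $F\in\mathcal F$ is $\beta$-smooth. Stochastic electronic-structure methods [1] fit the chemical potential $t$ to noisy traces, which in general introduces bias. Theorem 5 estimates this density matrix without bias.

## 6 Conclusion

Convexity and smoothness suffice for cheap, exactly unbiased spectral gradients, and convexity alone suffices for optimization with polylogarithmic dependence on the dimension. The cost of the sketch is optimal up to a constant, and that of the unbiased gradient up to logarithms. We do not claim that the overall rate $\varepsilon^{-3}$ is optimal; faster methods are known for the largest eigenvalue [4]. Our bounds count matvecs and not the remaining arithmetic. In particular, Algorithm 1 performs a full decomposition with probability $O(\beta d^{-1}\log^{5/2}d)$.

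## A Proof of theorems

Throughout the appendix, $L=\log d$ and $\zeta=d^{-30}$.

### A.1 Proof of Theorem 3: the sketch

We use two lemmas, which are proved in Appendix B.

**Lemma 9 (deflation).** *Let $1\le r<d$ and $1/d\le\Delta\le1$. With $O(rL/\sqrt\Delta)$ matvecs one can find a matrix $Z$ with orthonormal columns, a diagonal matrix $\Lambda$, and $b\in[-1,1]$ with the following properties. Let $B$ be the compression of $A$ to the orthogonal complement of $Z$, and let $A'=Z\Lambda Z^\top\oplus B$. Then $\|A-A'\|\le d^{-10}$. With probability at least $1-d^{-3}$,*

$$B\preceq bI\qquad\text{and}\qquad b\le\lambda_{r+1}(A)+\Delta .$$

**Lemma 10 (hinge sums).** *Let $B$ be symmetric of order at most $d$, with spectrum in $[-1,b]$ for a known $b\le1$. Put $S(t)=\operatorname{tr}(B-tI)_+$, and let $N(t)$ count the eigenvalues above $t$. Let $k,M\ge1$ and $1/d\le\varepsilon\le\Delta\le2$. With*

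$$O\Big(L\Big(\frac{\sqrt\Delta}{\varepsilon}+\frac{M\Delta^{3/2}}{k\varepsilon^2}\Big)\Big)$$

*matvecs one obtains a function $\widehat S$ such that, with probability at least $1-C/\sqrt M-d^{-3}$,*

$$
S(t+\varepsilon)-2\varepsilon k\;\le\;\widehat S(t)\;\le\;S(t)+\varepsilon\,(2k+N(t))\qquad\text{for all }t\ge b-\Delta. \tag{4}
$$

We may assume $\varepsilon\ge L/d$.

**Small ranks.** For each power of two $k\le1/\varepsilon$, apply Lemma 9 with $r=2k$ and gap $k\varepsilon$. Then apply Lemma 10 to $B$ with $\Delta=2k\varepsilon$ and $M=M_0(k\varepsilon)^{-1/4}$, where $M_0$ is a large constant. After adding the known quantity $\operatorname{tr}(\Lambda-tI)_+$ to $\widehat S(t)$, inequality (4) holds with $S$ and $N$ those of $A'$. For $k\le k'<2k$, set

$$
\widehat K_{k'}=\min\big\{t+\widehat S(t)/k':\ t\in\varepsilon\mathbb Z,\ b-\Delta\le t\le2\big\}.
$$

By (2) and the left side of (4), $\widehat K_{k'}\ge K_{k'}(A')-3\varepsilon$.

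For the other direction, take the first grid point $t\ge\lambda_{k'}(A')$. It is admissible, because

$$\lambda_{k'}(A')\ge\lambda_{2k+1}(A)-d^{-10}\ge b-\Delta.$$

At this point $N(t)<k'$ and $t+S(t)/k'\le K_{k'}(A')+\varepsilon$. So (4) gives $\widehat K_{k'}\le K_{k'}(A')+4\varepsilon$. Altogether, $|\widehat K_{k'}-K_{k'}(A)|\le5\varepsilon$.

This step costs $O(ML\sqrt{k/\varepsilon})$ matvecs. Running it for one $k$ with $M=M_0$ proves the last sentence of the theorem.

**Large ranks.** For all $k'\ge1/\varepsilon$ together, use the same argument without deflation, taking $B=A$, $b=1$, $\Delta=2$, $k=1/\varepsilon$ and $M=M_0$. This costs $O(M_0L/\varepsilon)$.

Summed over the powers of two, the small ranks cost

$$O\Big(\frac{M_0L}{\varepsilon}\sum_k(k\varepsilon)^{1/4}\Big)=O(M_0L/\varepsilon).$$

They fail with probability at most $CM_0^{-1/2}\sum_k(k\varepsilon)^{1/8}+O(Ld^{-3})$. Run the whole procedure on both $A$ and $-A$. For large $M_0$, this *trial* estimates all $2d$ averages within $5\varepsilon$ with probability at least $0.9$.

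**Expected error.** For each $i\ge0$ with $2^i\varepsilon\le1$, take the entrywise median of $O(i+1)$ trials with parameter $2^i\varepsilon$. All medians are accurate to $5\cdot2^i\varepsilon$, except with probability $4^{-i-1}$. The total cost is still $O(L/\varepsilon)$.

Let $\mathcal P_i$ be the polytope of sorted vectors in $[-1,1]^d$ whose averages are within $5\cdot2^i\varepsilon$ of these medians. For larger $i$, let $\mathcal P_i$ contain all sorted vectors in the cube. Return any point of $\bigcap_{i\ge i_0}\mathcal P_i$, where $i_0$ is least such that this set is nonempty.

Let $i_1$ be least such that $\lambda\in\bigcap_{i\ge i_1}\mathcal P_i$. Then $i_0\le i_1$, so $\operatorname{dist}(\widehat\lambda,\lambda)\le10\cdot2^{i_1}\varepsilon$. Since $\Pr(i_1=i)\le4^{-i}$, the expected distance is at most $20\varepsilon$. Now rescale $\varepsilon$. The equality in the theorem follows from Lemma 1(a), since $A\mapsto K_k(\pm A)$ belongs to $\mathcal F$. ∎

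### A.2 Proof of Theorem 5: unbiased gradients

The case $\ell^*=0$ is immediate because $\|\nabla F(A)\|_*\le1$. Otherwise $\delta_\ell^2/\beta\ge1/d$ for all $\ell<\ell^*$, so Lemma 4 applies at every level.

Call $\sum_i|y_i||z_i|$ the *weight* of a sum $\sum_iy_iz_i^\top$. Step 3 preserves the mean and returns a pair for which $|y||z|$ equals the weight.

**Mean.** Define all levels on one probability space, independently of $J$. Then

$$\mathbf E[X_0+X_J/q_J]=\sum_{\ell\le\ell^*}\mathbf EX_\ell=\nabla F(A)$$

by the definition of $X_{\ell^*}$. This identity remains exact when the $X_\ell$ are formed with polynomial approximations.

**Error of a level.** Let $w^*=\nabla\varphi(\lambda)$ and

$$
e_\ell=\sum_{i,j}Q^\ell_j(\lambda_i)\,|\widehat\gamma^\ell_j-w^*_i| .
$$

Let $w$, $\gamma$, $I_j$, $D$ and $h$ be those of level $\ell$. Since $\gamma_j$ is an average of entries of $w$ and $D$ is doubly stochastic,

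$$
e_\ell\le\sum_j|I_j|\,|\widehat\gamma_j^\ell-\gamma_j|+\|w-w^*\|_1+\sum_{i,k}D_{ik}|w^*_k-w^*_i| .
$$

The first term has second moment $O(\delta_\ell^2)$ by Lemma 4(b). So does the second, by Lemma 1(c) and Theorem 3.

For the third term, Birkhoff's theorem writes $D$ as a convex combination of permutation matrices $P$ supported within the support of $D$. Each has $\|P\lambda-\lambda\|_\infty\le2h$. By symmetry and smoothness,

$$\|Pw^*-w^*\|_1=\|\nabla\varphi(P\lambda)-\nabla\varphi(\lambda)\|_1\le2\beta h=2\delta_\ell .$$

Therefore $\mathbf Ee_\ell^2\le C\delta_\ell^2$.

**Second moment.** Let $W_\ell$ be the weight of $X_\ell$, computed first with the exact functions. For $0<\ell<\ell^*$, (3) gives $W_\ell\le9\,v^\top\Gamma v$, where

$$
\Gamma=\sum_{j,j'}|\widehat\gamma^\ell_j-\widehat\gamma^{\ell-1}_{j'}|\,(Q^\ell_jQ^{\ell-1}_{j'})(A)\succeq0 .
$$

Both families are partitions of unity, so $\operatorname{tr}\Gamma\le e_\ell+e_{\ell-1}$. Since $\mathbf E_v(v^\top\Gamma v)^2\le3(\operatorname{tr}\Gamma)^2$, we get $\mathbf EW_\ell^2\le C\delta_\ell^2$. The same argument with $\operatorname{tr}\Gamma\le1+e_0$ gives $\mathbf EW_0^2\le C$.

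By (3), the conditional means telescope:

$$\sum_{\ell<\ell^*}\mathbf E_vX_\ell=\sum_j\widehat\gamma_j^{\ell^*-1}Q_j^{\ell^*-1}(A).$$

Hence $W_{\ell^*}=\|X_{\ell^*}\|_*\le e_{\ell^*-1}$.

Each $X_\ell$ has $O(d)$ terms. Passing to polynomials therefore changes $W_\ell$ by $O(\zeta d|v|^2)$ for $\ell<\ell^*$, and changes $W_{\ell^*}$ by $O(\zeta d^2L)$. The bounds above are unaffected. As $\ell^*=O(L)$,

$$
\mathbf E|y|^2|z|^2\le2\mathbf EW_0^2+2\sum_{\ell=1}^{\ell^*}\frac{\mathbf EW_\ell^2}{q_\ell}\le C+\frac{C\ell^*}{L}=O(1).
$$

**Cost.** At level $\ell$, the sketch costs $O(\beta L/\delta_\ell^2)$ and the coefficients cost $O(\beta L^{3/2}/\delta_\ell^2)$. All vectors in $X_\ell$ lie in one Krylov space of $v$, of dimension $O(\beta L/\delta_\ell)$. Thus $X_\ell$ costs $O(4^\ell\beta L^{5/2})$ matvecs. By the choice of $\ell^*$, this also covers reading $A$ when $\ell=\ell^*$. Weighting by $q_\ell$ and summing gives $O(\beta L^{7/2})$. ∎

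### A.3 Proof of Theorem 6: nonsmooth functions

Compute $\widehat\lambda$ to accuracy $\varepsilon$, and take a sorted $w\in\partial\varphi(\widehat\lambda)$. Fix $h=\varepsilon$ and $\bar\ell=\max\{1,\lceil\log_2(1/\varepsilon)\rceil\}$. For $0\le\ell\le\bar\ell$, let $\widehat\gamma^\ell$ be the output of Lemma 4(b) with $\delta=2^{-\ell-1}$. Draw $J\in\{1,\dots,\bar\ell\}$ with probabilities $q_\ell\propto2^{-3\ell/2}$, and put

$$
\widetilde\gamma=\widehat\gamma^0+\frac{\widehat\gamma^J-\widehat\gamma^{J-1}}{q_J},\qquad X=\sum_j\widetilde\gamma_j\,(a_j(A)v)(\bar a_j(A)v)^\top .
$$

Apply step 3 of Algorithm 1 to $X$.

The expected cost is $O\big(\sum_\ell q_\ell2^\ell L^2/\varepsilon\big)=O(L^2/\varepsilon)$. Since $\sum_j|I_j||\gamma_j|\le1$,

$$\mathbf E\Big(\sum_j|I_j||\widetilde\gamma_j|\Big)^2\le C+C\sum_\ell4^{-\ell}/q_\ell=O(1).$$

This bounds the second moment as in A.2, and the polynomial errors are again negligible.

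Let $p=\sum_j\gamma_jQ_j$. Given $\widehat\lambda$, the mean of $\widetilde\gamma$ equals that of $\widehat\gamma^{\bar\ell}$. So the conditional mean of $X$ is within $C\varepsilon$ of $p(A)$ in nuclear norm.

By Lemma 4(a), $p(A)$ has eigenvalues $Dw$, which is a convex combination of permutations of $w$. Fan's trace inequality and the support of $D$ give

$$
\operatorname{tr}(p(A)Y)\le\langle w,\lambda(Y)\rangle,\qquad \operatorname{tr}(p(A)A)\ge\langle w,\lambda\rangle-2h .
$$

By Lemma 1(b),

$$F(Y)\ge F(A)+\operatorname{tr}\big(p(A)(Y-A)\big)-2h-2\operatorname{dist}(\widehat\lambda,\lambda).$$

Take expectations, use $\|Y-A\|\le2$, and rescale $\varepsilon$. ∎

### A.4 Proof of Theorem 7: lower bounds

Parts (a) and (b) use the following lemma, proved in Appendix B.

**Lemma 11.** *Let $m,s\le d^{1/40}$ and $x_1,\dots,x_s\in[-1,1]$. For $\sigma\in\{0,1\}$, let the real numbers $n_{\sigma a}\ge\sqrt d$, $a\le s$, sum to $d$. Suppose that*

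$$\sum_an_{0a}x_a^j=\sum_an_{1a}x_a^j\qquad\text{for }0\le j\le4m+4.$$

*Round each $n_{\sigma a}$ up or down so that the sums remain $d$. Let $A_\sigma$ have eigenvalues $x_a$ with these multiplicities, and Haar-distributed eigenvectors. Then the transcripts of any $m$-matvec algorithm on $A_0$ and on $A_1$ have total variation distance $O(d^{-1/40})$.*

**(a)** Let $x_0=5\varepsilon$ and $n=\lfloor L/(250\varepsilon)\rfloor$. Suppose that a polynomial $p$ of degree at most $n$ satisfies

$$|p|\le d^{-1/5}\text{ on }[-1,0],\qquad |p|\le1/\varepsilon\text{ on }[0,1].$$

We claim that $|p(x_0)|\le1$. The disc $|z|\le8x_0$ lies in the Bernstein ellipse of parameter $e^{8x_0}$, so $|p|\le e^{8nx_0}/\varepsilon$ on it. Put $\rho=2+\sqrt3$ and consider the map

$$u\mapsto x_0\big((u+u^{-1})/2-1\big).$$

It sends the unit circle onto $[-2x_0,0]$, the point $\rho$ to $x_0$, and the circle $|u|=\rho^2$ into the disc. Hadamard's three-circles theorem gives $|p(x_0)|^2\le d^{-1/5}e^{40n\varepsilon}/\varepsilon\le1$, as claimed.

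By duality and Carathéodory's theorem, there is a signed measure $\nu$ on at most $n+2$ points of $[-1,1]$ such that

$$p(x_0)=\int p\,d\nu\ \text{ whenever }\deg p\le n,\qquad |\nu|([-1,1])\le d^{1/5},\qquad|\nu|((0,1])\le\varepsilon .$$

The measures $k(\delta_{x_0}+\nu^-)$ and $k\nu^+$ have equal moments through order $n$, and their common mass is $o(d)$. In both, add mass $\sqrt d$ at $x_0$ and at each atom of $\nu$. Then add mass at $-1$ until the total is $d$. Let $A_0$ and $A_1$ be the matrices of Lemma 11 for these two measures. They satisfy

$$
K_k(A_0)\ge5\varepsilon,\qquad K_k(A_1)\le\tfrac1k\operatorname{tr}(A_1)_+\le\varepsilon+\frac{(n+3)(\sqrt d+1)}k\le2\varepsilon .
$$

An estimate within $\varepsilon$ distinguishes them. By Lemma 11, this is impossible when $4m+4\le n$.

**A reduction for (b) and (c).** Suppose that, for a fixed $E$ with $\|E\|\le1$, the quantity $\operatorname{tr}(E\nabla F(A))$ is constant on each of two random inputs, and the two values differ by at least $0.4$. Then $V\ge0.04$. Averaging $O(V)$ runs of an $(m,V)$-estimator distinguishes the inputs with probability $0.95$. By Markov's inequality, stopping after $O(mV)$ matvecs still succeeds with probability $0.9$.

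**(b)** Let $F(A)=d^{-1}\operatorname{tr}f(A)$ with $f'(x)=\min\{1,(\beta x)_+\}$. This is a $\beta$-smooth member of $\mathcal F$.

A polynomial within $1/4$ of $f'$ on $[-1,1]$ is bounded by $5/4$ and rises by at least $1/2$ on $[0,1/\beta]$. By Bernstein's inequality, its degree exceeds $n=\lfloor\beta/3\rfloor$. The alternation theorem therefore gives two probability measures $\pi_0,\pi_1$ on a common set of $n+2$ points, with equal moments through order $n$, whose integrals of $f'$ differ by at least $1/2$.

Apply Lemma 11 with $n_{\sigma a}=(d-(n+2)\sqrt d)\,\pi_\sigma(x_a)+\sqrt d$. The two values of $\operatorname{tr}\nabla F(A_\sigma)$ differ by at least $0.4$, so the reduction gives $mV\ge c\beta$.

**(c)** Write $\tau_i=|\tanh(Lx_i)|$, and note that $1-\tau_i^2\le2(1-\tau_i)$. The sums

$$\sum_i(1-\tau_i)\prod_{l\ne i}\tau_l\qquad\text{and}\qquad\sum_{i<j}(1-\tau_i)(1-\tau_j)\prod_{l\ne i,j}\tau_l$$

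are probabilities, so each is at most $1$. Hence the gradient of $\prod_i\tanh(Lx_i)$ has $\ell_1$ norm at most $2L$, and the absolute values of its Hessian entries sum to at most $12L^2$. This gives the stated constants.

Take $A=0\oplus(I-2P)$, where $P$ is a Haar-random projection in dimension $d-1$ of rank $r\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+1\}$. Then

$$(\nabla F(A))_{11}=\tfrac12(-1)^r\tanh(L)^{d-1},$$

which has absolute value at least $1/4$. It remains to show that identifying $r$ takes $\Omega(d)$ products with $P$.

The past queries and responses span an invariant subspace on which $P$ is known. So we may take each new query $v$ to be a unit vector orthogonal to that subspace. After $i$ queries, $P$ is conditionally a Haar projection of rank $r-i$ on the complement, which has dimension $d-1-2i$. The next response is determined by an independent uniform direction and by

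$$|Pv|^2\sim\operatorname{Beta}\Big(\frac{r-i}2,\frac{d-1-r-i}2\Big).$$

For $i\le d/4$, changing $r$ by one changes this law by $O(1/d)$ in Kullback–Leibler divergence, because $(\log\Gamma)''(x)=O(1/x)$ for $x\ge1$. The chain rule and Pinsker's inequality finish the proof. ∎

### A.5 Proof of Theorem 8: convergence of SGD

We have $|\psi^{(t)}|\le L_A|y||z|$, so $\xi_t=\psi^{(t)}+\nabla g(\theta^{(t)})$ has second moment at most $G^2$. Put $r_t=\mathbf E|\theta^{(t)}-\theta^*|^2$. Since projection is nonexpansive,

$$
r_{t+1}\le r_t-2\eta_t\,\mathbf E\langle\xi_t,\theta^{(t)}-\theta^*\rangle+\eta_t^2G^2 .
$$

In case (a), Theorem 6 with $Y=A(\theta^*)$ bounds the expected inner product below by $\mathbf EH(\theta^{(t)})-H(\theta^*)-\varepsilon$. Sum over $t$ and apply Jensen's inequality.

In case (b), $\xi_t$ is unbiased, so the expected inner product is at least $\alpha r_t$. Thus $r_{t+1}\le(1-2/t)r_t+G^2/(\alpha t)^2$, and induction gives $r_{t+1}\le G^2/(\alpha^2t)$. ∎

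## B Proof of lemmas

### B.1 Proof of Lemma 1

Sorting a subgradient $w$ at $y$ preserves the conjugate $\varphi^*(w)$ and does not decrease $\langle w,y\rangle$. The sorted vector is therefore again a subgradient. The Lipschitz condition gives $\|w\|_1\le1$.

The positive part of a sorted $w$ is a nonnegative combination of the vectors $k^{-1}\mathbf 1_{\{1,\dots,k\}}$, with total coefficient $\|w_+\|_1$. The negative part decomposes in the same way from the other end. Hence $|\langle w,x-y\rangle|\le e$.

It follows that $\varphi(x)\ge\varphi(y)-e$, and exchanging $x$ and $y$ proves (a). Substituting these bounds into $\varphi(z)\ge\varphi(y)+\langle w,z-y\rangle$ proves (b).

For smooth $\varphi$, (b) implies

$$\langle w-\nabla\varphi(x),u\rangle-\tfrac\beta2\|u\|_\infty^2\le2e\qquad\text{for all }u.$$

Maximizing over $u$ proves (c). ∎

### B.2 Proof of Lemma 2

Let $q=\lceil30L\rceil$, and let $\Theta$ be the distribution function of the mean of $q+1$ independent uniform variables on $[0,1]$. Then $\Theta\in C^q$. Its $q$-th derivative is $(q+1)^q$ times a $q$-th finite difference of a distribution function, so $|\Theta^{(q)}|\le(2q+2)^q$.

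Both functions in the lemma are $C^q$; for the second this uses $a\ge h$. Jackson's theorem [6] bounds the degree-$n$ approximation error of a function $f$ on $[-2,2]$ by $(\pi/(n-q+2))^q\|f^{(q)}\|_\infty$, for $n\ge q$. With $n=\lceil Cq/h\rceil$ this is at most $e^{-q}\le\zeta$. For an even function, take the even part of the polynomial. ∎

### B.3 Proof of Lemma 4

**(a)** The row sums of $D$ equal $\sum_jQ_j(\lambda_i)=1$. The column sums equal $\sum_j|I_j\cap(k-1,k]|=1$. The formula for $Dw$ follows from the definition of $\gamma_j$.

Suppose that the $j$-th term of $D_{ik}$ is positive. Then $\lambda_i$ lies in the interval $(1-jh,\,1-(j-2)h)$. Also, $n_j>k-1$ forces $P_j(\lambda_k)>0$, and $n_{j-1}<k$ forces $P_{j-1}(\lambda_k)<1$. So $\lambda_k$ lies in the same interval.

**(b)** We use the following result of [15]. For $M\succeq0$, Hutch++ estimates $\operatorname{tr}M$ to relative error $\delta$ with probability at least $1-\rho$. It draws two random sign matrices $\Omega,\Psi$ with $O(\delta^{-1}\sqrt{\log(1/\rho)}+\log(1/\rho))$ columns, and it needs only the products $M\Omega$, $M^2\Omega$ and $M\Psi$.

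Choose polynomials $p_j$ of degree $O(L/h)$ with $P_j\le p_j\le P_j+C\zeta$ on $[-1,1]$. Run Hutch++ on every $p_j(A)$, with $\rho=d^{-12}$ and the same $\Omega,\Psi$. One block Krylov space of depth $O(L/h)$ supplies all the products, within the stated budget.

Set $\widehat n_0=0$, and replace the estimates by their running maxima. Except with probability $O(d^{-11})$, the resulting nondecreasing sequence satisfies

$$|\widehat n_j-n_j|\le\delta(n_j+1)\qquad\text{for all }j.$$

Let $u(x)=(w_{\lceil x\rceil})_+$ on $(0,d]$, with $u(0)=(w_1)_+$ and $u=0$ beyond $d$. Define

$$\widehat\gamma_j^+=\int_0^1u\big((1-s)\widehat n_{j-1}+s\,\widehat n_j\big)\,ds,$$

and let $\gamma_j^+$ be the mean of $u$ on $I_j$. Let $T$ map each nonempty $I_j$ affinely, sending its endpoints to $\widehat n_{j-1}$ and $\widehat n_j$. Then $|T(x)-x|\le\delta(x+1)$, and

$$
\sum_j|I_j|\,|\widehat\gamma^+_j-\gamma_j^+|\le\int_0^d|u(T(x))-u(x)|\,dx .
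$$

If $u=\mathbf 1_{[0,k]}$, the integrand vanishes unless $|x-k|\le\delta(x+1)$, which implies $|x-k|\le4\delta k$. A general $u$ is a nonnegative combination of such indicators, so the integral is at most $8\delta\|w_+\|_1$.

Treat $w_-$ in the same way from the bottom of the spectrum, using the traces of $1-P_j$, and set $\widehat\gamma=\widehat\gamma^+-\widehat\gamma^-$. The total error is at most $8\delta$ on the good event and at most $2d$ always. This proves the bound. ∎

### B.4 Proof of Lemma 9

Let $u_i$ be the eigenvectors of $A$ and $\tau=\lambda_{r+1}$. Call $i$ *high* if $\lambda_i\ge\tau+\Delta/4$; a high index is at most $r$.

Draw a $d\times r$ Gaussian matrix $\Omega$, and let $\mathcal K$ be its block Krylov space of depth $q=\lceil CL/\sqrt\Delta\rceil$. Put $\Omega_1=(u_1,\dots,u_r)^\top\Omega$. Markov's inequality and the standard bound $\Pr(\|\Omega_1^{-1}\|>x)\le C\sqrt r/x$ give $\|\Omega\|\|\Omega_1^{-1}\|\le d^9$, except with probability $O(d^{-4})$.

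Let $p$ be the degree-$q$ Chebyshev polynomial of the interval $[-2,\tau]$. For high $i$ we have $p(\lambda_i)\ge d^{40}$. So the vector $p(A)\Omega\Omega_1^{-1}e_i/p(\lambda_i)\in\mathcal K$ is within $\zeta$ of $u_i$.

Let $(\mu,z)$ be a Ritz pair of $A$ on $\mathcal K$. Its residual $Az-\mu z$ is orthogonal to $\mathcal K$ and has norm at most $2$. Hence

$$
|\lambda_i-\mu|\,|u_i^\top z|\le2\zeta\qquad\text{for high }i. \tag{5}
$$

Suppose that $\mu\ge\tau+\Delta/4$. From $z^\top(A-\mu I)z=0$ and (5),

$$\sum_{i\text{ not high}}(\mu-\lambda_i)(u_i^\top z)^2\le2\zeta d.$$

Every factor $\mu-\lambda_i$ in this sum lies in $[0,2]$. Using (5) again, we get $|Az-\mu z|^2\le8\zeta d$.

Let $Z$ and $\Lambda$ collect all Ritz pairs whose squared residual is at most $8\zeta d$. Then $Z^\top AZ=\Lambda$ and $\|A-A'\|\le\|AZ-Z\Lambda\|\le d^{-10}$.

Every Ritz pair left out has $\mu<\tau+\Delta/4$. By (5), each $u_i$ with $\lambda_i\ge\tau+\Delta/2$ is therefore within $\zeta+8\zeta\sqrt d/\Delta\le d^{-20}$ of the span of $Z$. It follows that $B\preceq(\tau+3\Delta/4)I$.

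Finally, $O(L/\sqrt\Delta)$ Lanczos steps from a random start estimate $\lambda_1(B)$ from below within $\Delta/4$, except with probability $d^{-4}$ [13]. Add $\Delta/4$ to this estimate and cap it at $1$ to obtain $b$. If $B$ has order zero, take $b=-1$. ∎

### B.5 Proof of Lemma 10

For $t\ge b$, put $\widehat S(t)=0$. Now let $b-\Delta\le t<b$. Set $h_j=2^{-j}\sqrt\Delta$ and $\Delta_j=2^{1-j}\Delta$, and let $J$ be least with $\Delta_J\le\varepsilon$.

**The pieces.** On $[-1,b]$ define $\chi_0=0$ and, for $j\ge1$,

$$
\chi_j(x)=\begin{cases}\Theta\big((\sqrt{b-t}-\sqrt{b-x})/h_j\big)&\text{if }\sqrt{b-t}\ge h_j,\\0&\text{otherwise.}\end{cases}
$$

Each $\chi_j$ is nondecreasing and vanishes for $x\le t$, and $\chi_{j-1}\le\chi_j$. For $x\ge t$ we have $x-t\le2\sqrt\Delta\,(\sqrt{b-t}-\sqrt{b-x})$. Hence $\chi_j(x)=1$ whenever $x-t\ge\Delta_j$; for $j=0$ this is vacuous.

Put $\psi_j(x)=(x-t)(\chi_j(x)-\chi_{j-1}(x))$. With independent standard Gaussian vectors $v_{jl}$, let

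$$
\widehat S(t)=\sum_{j=1}^J\frac1{s_j}\sum_{l=1}^{s_j}v_{jl}^\top\psi_j(B)v_{jl},\qquad s_j=\Big\lceil\frac{M\Delta^2}{k\varepsilon^2}\,2^{-3j/2}\Big\rceil .
$$

**Cost.** An even polynomial in $\sqrt{b-x}$ is a polynomial in $x$. By Lemma 2, $\psi_j$ is therefore within $4\zeta$ of a polynomial of degree $O(L/h_j)$. The Krylov vectors $B^iv_{jl}$ do not depend on $t$, so $O(\sum_js_jL/h_j)$ matvecs serve all $t$. Since $2^J\le4\Delta/\varepsilon$, this is the stated cost.

Using the polynomials changes $\widehat S$ by at most $4\zeta\sum_{j,l}|v_{jl}|^2/s_j$. By Markov's inequality, this is at most $\varepsilon$ except with probability $d^{-3}$. It thus suffices to prove (4) for the exact $\psi_j$, with $k$ in place of $2k$.

**Noise.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B$. Then $\widehat S(t)=\sum_{j,i}\omega_{ji}\psi_j(\mu_i)$, where the $\omega_{ji}$ are independent, have mean $1$ and variance $2/s_j$, and do not depend on $t$. Let

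$$
\rho_j=\max_r\frac{\big|\sum_{i\le r}(\omega_{ji}-1)\big|}{k+r}.
$$

Doob's inequality, applied on the ranges $r\le2^pk$ for $p\ge0$, gives $\mathbf E\rho_j^2\le C/(ks_j)$. Consequently

$$\mathbf E\sum_j2\rho_j\Delta_{j-1}\le\frac{C\varepsilon}{\sqrt M}\sum_j2^{-j/4}.$$

So, except with probability $C/\sqrt M$,

$$
\sum_j2\rho_j\Delta_{j-1}\le\varepsilon,\qquad\text{and hence}\qquad\sum_j2\rho_j\le1, \tag{6}
$$

where the second inequality uses $\Delta_{j-1}>\varepsilon$. Assume (6) from now on.

For any nonnegative nondecreasing function $f$, summation by parts gives

$$
\Big|\sum_i(\omega_{ji}-1)f(\mu_i)\Big|\le\rho_j\Big(k\sup f+\sum_if(\mu_i)\Big). \tag{7}
$$

Let $m_j(x)=\min\{(x-t)_+,\Delta_{j-1}\}$. Then $\psi_j=m_j\chi_j-m_j\chi_{j-1}$. Both terms are nonnegative, nondecreasing and at most $m_j\chi_J$. By (6),

$$\sum_j2\rho_jm_j(x)\le\min\{(x-t)_+,\varepsilon\}.$$

Apply (7) to both terms and sum over $j$ to obtain

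$$
\Big|\widehat S(t)-\sum_i(\mu_i-t)\chi_J(\mu_i)\Big|\le\varepsilon k+\sum_i\min\{(\mu_i-t)_+,\varepsilon\}\,\chi_J(\mu_i).
$$

This gives $\widehat S(t)\le S(t)+\varepsilon(k+N(t))$. It also gives

$$\widehat S(t)\ge\sum_i(\mu_i-t-\varepsilon)_+\,\chi_J(\mu_i)-\varepsilon k=S(t+\varepsilon)-\varepsilon k,$$

because $\chi_J(x)=1$ for $x\ge t+\varepsilon$. ∎

### B.6 Proof of Lemma 11

Condition on the algorithm's random seed. We use the block Krylov reduction of Chewi et al. [8]: if $m^2<d$ and $A$ has Haar-distributed eigenvectors, then the transcript of a deterministic $m$-matvec algorithm can be simulated in distribution from the vectors $A^jv_i$ with $i\le m$ and $j\le m+1$. Here the $v_i$ are independent standard Gaussian vectors, and the simulation does not depend on the spectrum. (One may shift $A$ by $2I$ to make it positive definite.)

The joint law of these vectors is rotation invariant, so it is determined by the law of their Gram matrix. That matrix is a function of

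$$
\Big(\sum_ax_a^jW_a\Big)_{0\le j\le2m+2}, \tag{8}
$$

where the $W_a$ are independent $m\times m$ Wishart matrices whose degrees of freedom are the multiplicities.

For a Wishart matrix $W$ with $N$ degrees of freedom, $Y=(W-NI)/\sqrt N$ has density proportional to

$$\det(I+Y/\sqrt N)^{(N-m-1)/2}\,e^{-\sqrt N\operatorname{tr}Y/2}.$$

On the set $\|Y\|\le N^{1/10}$, Taylor expansion shows that this equals $\exp(-\operatorname{tr}Y^2/4+O(m^2N^{-1/5}))$. Let $Y'$ be the Gaussian symmetric matrix with density proportional to $\exp(-\operatorname{tr}Y'^2/4)$. Both $Y$ and $Y'$ have expected squared Frobenius norm $m(m+1)$, so both leave this set with probability $O(m^2N^{-1/5})$. Their total variation distance is therefore $O(m^2N^{-1/5})$.

In the Gaussian matrix $NI+\sqrt NY'$, replacing $N$ by a real number within $1$ of it costs a further $O(m/\sqrt N)$ in total variation. Hence, at a total cost of $O(sm^2d^{-1/10})=O(d^{-1/40})$, we may replace every $W_a$ by $n_{\sigma a}I+\sqrt{n_{\sigma a}}\,Y'_a$.

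After this replacement (8) is Gaussian. Its mean and covariance depend only on the sums $\sum_an_{\sigma a}x_a^j$ with $j\le4m+4$, and these agree for $\sigma=0$ and $\sigma=1$. ∎
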